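# Mixability below the cubic barrier: online multiclass logistic regression in time $\tilde O(nd+d^{2.53})$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order forecasters with $d$ parameters update a $d\times d$ matrix in every round, so they spend $\Omega(d^3)$ operations before their regret bounds become informative. For logistic regression, these bounds also grow at least linearly with the norm $B$ of the comparator. This paper removes both limitations. We give a randomized forecaster for multiclass logistic regression with expected regret $d\,\mathrm{polylog}(ndB)$ on every sequence of length $n$. Its total cost is $\tilde O(nd+d^{2.53})$, which is that of gradient descent plus a subcubic term.

For least squares, the same method gives regret $O(d\log(ndB))$ in time $\tilde O(nd+d^\omega)$, the best known cost of solving the problem offline. In contrast, computing the predictions of the classical ridge forecaster takes time $d^{3-o(1)}$ under the online matrix–vector conjecture.

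## 1 Introduction

In each round $t=1,\dots,n$ of an online prediction problem, a forecaster sees an input $x_t$, predicts $\hat y_t$, and then learns the output $y_t$. It is compared with predictors $f_\theta$, where $\theta\in\mathbb R^d$ and $\|\theta\|\le B$, through the regret
$$R_n(\theta)=\sum_{t=1}^n\ell(\hat y_t,y_t)-\sum_{t=1}^n\ell(f_\theta(x_t),y_t).$$

Online Gradient Descent (Zinkevich, 2003) costs $O(d)$ per round and has regret $O(B\sqrt n)$. For mixable losses, aggregation gives regret logarithmic in $n$ (Vovk, 2001). For the logistic loss it gives $O(d\log(Bn))$ (Kakade and Ng, 2004; Foster et al., 2018). This requires sampling from log-concave distributions, and even the recent binary implementation of Di Gennaro et al. (2026) costs $\tilde O(B^3n^5)$.

Quadratic surrogates are cheaper. Online Newton Step (Hazan et al., 2007) pays a factor exponential in $B$, which proper algorithms with logarithmic regret cannot avoid (Hazan et al., 2014). Improper algorithms reduce this factor to $B$. Jézéquel et al. (2020) showed this for two classes. The Gaussian Aggregating Forecaster (GAF) of Jézéquel et al. (2021) and the algorithm of Agarwal et al. (2022) handle $K$ classes. Jézéquel et al. (2021) ask whether other surrogates could improve both the dependence on $B$ and the running time.

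All these surrogate methods cost at least $d^2$ per round, and there is an apparent reason. Under the online matrix–vector (OMv) conjecture (Henzinger et al., 2015), maintaining a least-squares solution to high accuracy costs $d^{2-o(1)}$ per observation (Jiang et al., 2023). Jiang et al. maintain constant-factor approximations faster, but such a guarantee does not bound the regret. Sketched Newton methods (Luo et al., 2016) are also faster, but their bounds depend on the part of the spectrum they discard.

| Algorithm | Regret | Total cost |
|---|---|---|
| Gradient descent | $B\sqrt n$ | $nd$ |
| Online Newton Step | $de^{O(B)}\log n$ | at least $nd^2$ |
| Foster et al. | $d\log(Bn)$ | $B^6n^{25}(Bn+d)^{12}$ |
| Di Gennaro et al. ($K=2$, $d$ fixed) | $d\log(Bn)$ | $B^3n^5$ |
| GAF | $d(B^2+B\log n)$ | $nKd^2+K^2n^4$ |
| Agarwal et al. | $dB\log n$ | at least $nd^2$ |
| **Theorem 1** | $d\,\mathrm{polylog}(ndB)$ | $nd+d^{2.53}$ |
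| **Corollary 5** | $dB\log^2(ndB)$ | $nd+d^{2.372}$ |

*Table 1. Logistic regression with $K$ classes and $d$ parameters in total. Costs omit logarithmic factors, and regrets omit factors $\log K$.*

**Contributions.** Section 3 introduces the Nested Gaussian Forecaster (NGF). It attains the regret of aggregation up to logarithmic factors. Its average cost per round is $\tilde O(d^{1.53})$ for every $n\ge d$, and $\tilde O(d)$ once $n\ge d^{1.53}$. This answers both questions of Jézéquel et al. (2021) and goes below the quadratic cost of a Newton step. Section 4 shows that, under OMv, attaining the regret of ridge regression is polynomially cheaper than computing its predictions.

The starting point is that GAF needs only samples from its Gaussian. We show that $\tilde O(b)$ samples, slightly inflated, can replace the Gaussian for the next $b$ rounds, updates included. Applied recursively, this turns online matrix–vector products into batched matrix products. The logarithmic dependence on $B$ comes from surrogates with linear tails.

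Several ingredients are borrowed:

- Replacing a covariance by samples is the idea of the ensemble Kalman filter (Evensen, 1994).
- We use the logarithmic method of Bentley and Saxe (1980), online leverage sampling (Cohen et al., 2016), and lazy low-rank updates (Sankowski, 2004).
- Large coordinates are located by a sketch and then checked exactly, as in van den Brand et al. (2020).
- Freezing coordinates recalls Lovett and Meka (2012), and restarts paid for by negative regret appear in Zimmert et al. (2022).
- The variance correction of the prediction is in the spirit of Agarwal et al. (2022), and the smoothing follows Foster et al. (2018).

## 2 Setting

**Setting and notation.** Inputs satisfy $x_t\in\mathbb R^{d'}$ and $\|x_t\|\le1$, and labels lie in $[K]$. Put $d=d'K$ and $\phi_{t,k}=e_k\otimes x_t\in\mathbb R^d$. The forecaster outputs a distribution $\hat p_t$ on $[K]$ and loses $-\log\hat p_t(y_t)$. The comparator loses
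$$\ell_t(\theta)=\log\sum_k e^{\langle\theta,\phi_{t,k}\rangle}-\langle\theta,\phi_{t,y_t}\rangle .$$
We take $n,d,B\ge2$ and define
$$\lambda=\log(ndB),\qquad \rho(r)=\min(r^2,|r|).$$
The notation $\tilde O$ hides powers of $\lambda$. Let $L$ be the least positive integer with $2^L\ge80L^2\lambda d$. Put $N=2^L$ and $H=12L$. Then $L=O(\log(d\lambda))$ and $N=O(L^2\lambda d)$.

**Assumptions.** The sequence is arbitrary but does not depend on the forecaster's random choices. The values $n$ and $B$ are known. Arithmetic operations, elementary functions and random draws have unit cost.

We use two published bounds on matrix multiplication.

- **(M1)** Two $s\times s$ matrices can be multiplied in time $O(s^\omega)$ with $\omega=2.372$ (Alman et al., 2025). A positive definite matrix can be inverted in the same time.
- **(M2)** For $b=\Theta(d^{0.529})$, a matrix product whose three dimensions are $d,d,b$, in any order, costs $O(db^2)$ (Le Gall and Urrutia, 2018).

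## 3 Algorithm and regret bound

NGF relies on a data structure, the *filter*, which is constructed in Appendix A. At all times the filter displays a vector $\mu\in\mathbb R^d$ and a matrix $Z$ with $\tilde O(1)$ rows. We write $v(x)=\|Zx\|^2$. These play the roles of the mean and the variance of GAF's Gaussian.

Let $\mathcal X$ be a fixed set of at most $nd^2$ vectors, which the filter does not need to know. For logistic regression, $\mathcal X$ consists of all differences $\phi_{t,k}-\phi_{t,l}$. In one *step*, the filter receives:

- a vector $z$ with $v(z)\le1$;
- optionally, a *record* $(u,m)\in\mathbb R^d\times\mathbb R$ with $v(u)=1$ and $\|u\|\le2n$.

Both $z$ and $u$ must be scalar multiples of elements of $\mathcal X$. Here and below, $\mu$ and $v$ are those displayed before the step. The filter has a parameter $\kappa\ge1$, and it may *halt* during a step.

**Algorithm (NGF).** Put $A=33\lambda HN$ and start a filter with $\kappa=\kappa_0=2AH/d$. Whenever the filter halts, start a new one with $\kappa$ doubled. Let $\gamma=1/(16H\kappa)$. In round $t$, write $\phi_k=\phi_{t,k}$ and proceed as follows.

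1. Let $k^*$ maximize $\langle\mu,\phi_k\rangle$, and let $S=\{k:v(\phi_k-\phi_{k^*})\le1/4\}$.
2. Define distributions $p,\tilde p$ supported on $S$ by
$$p(k)\propto e^{\langle\mu,\phi_k\rangle},\qquad c(k)=\tfrac12\sum_{l\in S}p(l)\,v(\phi_k-\phi_l),\qquad \tilde p(k)\propto p(k)e^{c(k)}.$$
Predict $\hat p_t(k)=(1-1/n)\tilde p(k)+1/(nK)$.
3. If $y_t\in S$, draw $l,l'$ independently from $p$ and make a step with $z=\phi_l-\phi_{y_t}$. Put $x=\phi_l-\phi_{l'}$ and $V=v(x)$. If $V\ge1/n$, include the record $(x/\sqrt V,\langle\mu,x\rangle/\sqrt V)$ with probability $\gamma V$.
4. If $y_t\notin S$, put $x=\phi_{k^*}-\phi_{y_t}$ and $u=x/\sqrt{v(x)}$. Make a step with $z=u/16$, and include the record $(u,0)$ with probability $\gamma$.

These steps are admissible, since $v(\phi_k-\phi_l)\le1$ for $k,l\in S$.

**Theorem 1.** *For every sequence and every $\theta$ with $\|\theta\|\le B$, NGF satisfies*
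$$\mathbb E\,R_n(\theta)\le 4+\frac{2A^2H}{d}=O\big(d\,\lambda^4\log^7(d\lambda)\big).$$
*It runs in total time $\tilde O(nd+d^{2.53})$ and uses memory $\tilde O(d^2)$.*

Both the regret and the cost depend on $B$ only through logarithms. For i.i.d. data, the predictor of a uniformly random round has expected excess risk $\tilde O(d/n)$. That predictor is described by the $\tilde O(d)$ numbers $(\mu,Z)$.

Theorem 1 rests on the next statement. The *ideal execution*, defined in Appendix A, is one in which no random sketch fails. It agrees with the real execution except with negligible probability.

**Proposition 2.** *In the ideal execution, the following hold for any adaptively chosen sequence of at most $n$ steps.*

*(i) The filter receives at most $N$ records. For all $\|\theta\|\le B$,*
$$\sum_{\rm steps}\Big(\langle\mu-\theta,z\rangle-\tfrac12v(z)\Big)\le1+H\kappa\sum_{\rm records}\rho\big(m-\langle\theta,u\rangle\big)-\frac{\kappa^2d}{H}\,\mathbf 1\{\text{it halts}\}.\tag{1}$$

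*(ii) The filter cannot halt if $\kappa^2>4Ln^2$.*

*(iii) The first $t$ steps cost $\tilde O(td+d^{2.53})$.*

*Sketch of proof.* The filter writes the sum of all vectors $z$ as $\sum_ef_eu_e$, where $e$ ranges over the records. A quadratic potential bounds the left side of (1) by
$$\sum_e\Big(f_e\big(m_e-\langle\theta,u_e\rangle\big)-\tfrac12f_e^2\Big).$$
Maximizing over $f_e$ would give quadratic surrogates, as in GAF. Instead, the filter freezes each coefficient that becomes large, and this gives the linear tails of $\rho$. The curvature of the logistic loss dominates $\rho$ with an absolute constant, whatever the value of $B$.

The computation is split into levels. Level $j$ works with $\tilde O(2^j)$ Gaussian samples from the level above, and passes its work upward at least every $2^j$ steps. The samples overestimate the variance on every subspace that can arise in this period. Each transfer therefore leaves a negative term in (1). The negative terms pay for the freezes and the restarts. The full proofs are in Appendix B.

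## 4 Specific settings: matrix multiplication time

When quadratic surrogates suffice, freezing is unnecessary. The *plain filter* never freezes a coefficient, omits the halting rule based on $G$ in Appendix A, and takes for $L$ the least integer with $2^L\ge20\lambda d$.

**Proposition 3.** *In the ideal execution, the plain filter never halts and receives fewer than $40\lambda d$ records. Its total cost is $\tilde O(nd+d^\omega)$. For all $\|\theta\|\le B$,*
$$\sum_{\rm steps}\Big(\langle\mu-\theta,z\rangle-\tfrac12v(z)\Big)\le\tfrac12+\tfrac12\sum_{\rm records}\big(m-\langle\theta,u\rangle\big)^2 .\tag{2}$$

### 4.1 Squared loss

Let $x_t\in\mathbb R^d$ with $\|x_t\|\le1$, let $|y_t|\le1$, and take $\ell(\hat y,y)=(\hat y-y)^2$ and $f_\theta(x)=\langle\theta,x\rangle$.

**Corollary 4.** *There is a forecaster with $\mathbb E R_n(\theta)=O(d\log(ndB))$ for all $\|\theta\|\le B$ and total cost $\tilde O(nd+d^\omega)$.*

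This is the order of regret of the ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001). The cost matches that of offline least squares on dense data (Nelson and Nguyen, 2013).

*Proof.* Use the plain filter with $\mathcal X=\{x_1,\dots,x_n\}$. Predict the value $\hat y_t$ obtained by clipping $\langle\mu,x_t\rangle$ to $[-1,1]$. Put $V=v(x_t)$ and $g=\hat y_t-y_t$. Take $z=gx_t/2$ if $V\le1$, and $z=0$ otherwise. If $V\ge1/n$, include the record $(x_t/\sqrt V,\hat y_t/\sqrt V)$ with probability $\min(V,1)/4$.

Let $J_t$ indicate that a record is included. Let $Y_t$ be this step's term on the left of (2) minus its term on the right. With $r=\hat y_t-\langle\theta,x_t\rangle$, the regret of the round is $2gr-r^2$. The term on the right has conditional mean at most $r^2/8$.

If $V\le1$, clipping gives $gr\le g\langle\mu-\theta,x_t\rangle$, so the regret is at most $4\mathbb E_tY_t+2V$. If $V>1$, it is at most $2g^2-r^2/2\le8+4\mathbb E_tY_t$. In both cases it is at most $\mathbb E_t[4Y_t+32J_t]+2/n$.

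Sum over $t$ and apply Proposition 3. The forecaster's losses are bounded, so passing to the real execution adds at most $1$. ∎

### 4.2 Logistic regression

**Corollary 5.** *NGF with the plain filter and $\gamma=1/(32B+\log K)$ has expected regret $O(d(B+\log K)\lambda^2)$ and total cost $\tilde O(nd+d^\omega)$.*

The proof is in Appendix B.

**Comparison with exact forecasters.** The following variant of the lower bound of Jiang et al. (2023) shows that a faster implementation of the ridge forecaster is unlikely to give Corollary 4.

**Proposition 6.** *Assume the OMv conjecture and fix $\eta>0$. No algorithm with total time $O(d^{3-\eta})$ outputs online the values*
$$x_t^\top\Big(I+\sum_{s\le t}x_sx_s^\top\Big)^{-1}\sum_{s<t}y_sx_s$$
*within $d^{-8}$ on all sequences of length $5d/2$ with polynomially bounded entries.*

*Proof.* Consider a $0/1$ matrix $M$ of order $h$, followed online by $h$ pairs $(a,b)$ of $0/1$ vectors. Under OMv, deciding for each pair whether $a^\top Mb>0$ cannot be done in total time $O(h^{3-\eta})$ (Henzinger et al., 2015).

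Let $d=2h$ and $W=\left(\begin{smallmatrix}I&-M\\0&I\end{smallmatrix}\right)$. The matrix $(W^\top W)^{-1}$ has upper right block $M$ and norm at most $(h+1)^2$. Present the rows of $h^4W$ with label $0$. For each pair, present $(0,b)$, $(a,0)$ and $(0,b)$ with labels $1$, $0$ and $-1$.

In the middle round, the matrix to be inverted is $h^8W^\top W+E$, where $0\preceq E\preceq(1+3h^2)I$. Hence $h^8$ times the exact prediction equals $a^\top Mb+O(1/h)$, and the output determines this integer. ∎

## Conclusion and future work

Up to logarithmic factors, the regret of aggregation for multiclass logistic regression is available at the cost of gradient descent plus $d^{2.53}$ operations. The result is theoretical. The logarithmic factors are large, the exponent relies on fast matrix multiplication, and finite precision is not analyzed.

Three questions remain. Can the term $d^{2.53}$ in Theorem 1 be reduced to $d^\omega$? Is the regret $O(d\log(Bn))$ attainable in subcubic time for the logistic loss? Do the results extend to inputs chosen in response to the predictions?

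# Supplementary material

## A Notation and construction of the filter

Put $\varepsilon=1/(2L)$. Let $\operatorname{ord}(s)$ be the exponent of the largest power of two dividing $s$. Call a vector *$s$-sparse* if it is a linear combination of at most $s$ elements of $\mathcal X$.

**Levels.** An *event* is either the insertion of a record or the freezing of an existing record. Level $L$ holds $d$ initial records $(e_i/B,0)$.

Levels $0,\dots,L-1$ hold the events like a binary counter. After $s$ events, level $j$ holds $2^j$ consecutive events if binary digit $j$ of $s$ is one, and none otherwise. Older events lie on higher levels.

Let $U_j$ be the matrix whose columns are the vectors inserted by the events of level $j$. Let $F_j$ be the set of records frozen by those events. Coefficient vectors are indexed by records and padded with zeros.

**Building a level.** Level $j$ has a quadratic form $v_j(x)=\|Z_jx\|^2$ and a linear map $\Pi_j$ satisfying $\sum_e(\Pi_jx)_eu_e=x$. At the top, $\Pi_L=C_L=Z_L=BI$.

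To build level $j<L$, draw a fresh Gaussian matrix $S_j$ with $\tilde O(2^j)$ rows. Put $Q_j=S_jZ_{j+1}$ and $q_j(x)=\|Q_jx\|^2$. By Lemma 7, we can scale $S_j$ so that, with high probability,
$$(1+\varepsilon)v_{j+1}(x)\le q_j(x)\le(1+2\varepsilon)v_{j+1}(x)\quad\text{for all $2^{j+3}$-sparse }x.\tag{3}$$
With $c$ indexed by the columns of $U_j$, define
$$v_j(x)=\min_c\Big\{q_j(x-U_jc)+\|c\|^2+n^2\sum_{e\in F_j}\big(\Pi_{j+1}(x-U_jc)+c\big)_e^2\Big\}.\tag{4}$$
The minimizer is a linear function $C_jx$. Put
$$R_j=I-U_jC_j,\qquad \Pi_j=\Pi_{j+1}R_j+C_j.$$
The matrix $Z_j$ stacks $Q_jR_j$, $C_j$, and the rows of $n\Pi_j$ indexed by $F_j$. It has $\tilde O(2^j)$ rows. Initially, all levels are built with no events.

**Coefficients.** Each record has a *committed* coefficient $\bar f_e$, and each level $j<L$ has a residual $\xi_j\in\mathbb R^d$. There is also a counter $G$. All of these start at zero.

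- To *add* $\zeta$ at level $j$, increase $\bar f$ by $C_j\zeta$ and, if $j<L$, increase $\xi_j$ by $R_j\zeta$.
- To *flush* level $j$, put $\zeta=\xi_j$, reset $\xi_j$ to zero, add $\zeta$ at level $j+1$, and increase $G$ by $v_{j+1}(\zeta)$.

Levels are always flushed in increasing order, starting from level $0$. The *total* coefficient vector, which is never computed, is
$$f=\bar f+\sum_{j<L}\Pi_{j+1}\xi_j .$$
Let $\mathbf m=(m_e)_e$. The filter displays $Z=Z_0$ and $\mu=\mu_0$, where
$$\mu_L=C_L^\top(\mathbf m-\bar f),\qquad \mu_j=C_j^\top(\mathbf m-\bar f)+R_j^\top\big(\mu_{j+1}-Q_j^\top Q_j\xi_j\big).$$
Note that $\mu_j$ depends only on levels $j$ and above.

**One step.** An unfrozen record $e$ is *due* if

- (a) $|(\Pi_{j+1}\xi_j)_e|\ge\kappa$ for some $j$, or
- (b) $|\bar f_e|\ge(L+2)\kappa$.

In its $t$-th step, the filter does the following.

1. It adds $z$ at level $0$ and flushes levels $0,\dots,\min(\operatorname{ord}(t),L-1)$.
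2. If a record is supplied, it processes the insertion event.
3. While some record is due, it processes the freezing of the oldest such record.

To process event number $s<N$, put $j=\operatorname{ord}(s)$. Flush levels $0,\dots,j$. Move the new event and all events of lower levels to level $j$. Then rebuild levels $j,j-1,\dots,0$.

The filter halts at event number $N$. It also halts after any series of flushes that brings $G$ to $\kappa^2d$ or more.

**The ideal execution.** In the ideal execution, each $S_j$ is drawn conditionally on (3), and rule (a) is evaluated exactly. The real execution evaluates (a) with one further sketch, described in B.2.

There are $\tilde O(n+d)$ draws and evaluations in total. Each can be given failure probability $(ndB)^{-C}$ for any constant $C$. The two executions can therefore be coupled to agree with probability at least $1-1/(4n\lambda)$. If the real execution exceeds its time bound, the forecaster switches to a constant prediction (uniform, or $0$ for the squared loss).

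## B Main proof

### B.1 Proof of Proposition 2(i) and (ii)

**Step 1: basic inequalities.** The residual $\xi_j$ is a combination of at most $2^j$ recent vectors $z$ and fewer than $2^{j+1}$ vectors stored on levels $0,\dots,j$. Hence $\xi_j$, and every piece $R_j\zeta$ added to it, is $2^{j+2}$-sparse. By (3) and (4),
$$v_{j+1}(R_j\zeta)\le q_j(R_j\zeta)\le v_j(\zeta).\tag{5}$$

If $x$ is $2^{j+2}$-sparse, then $R_jx$ is $2^{j+3}$-sparse. Downward induction on $j$ therefore gives, for such $x$,
$$v_j(x)\ge\|\Pi_jx\|^2+n^2\sum_{e\in F_j\cup\dots\cup F_{L-1}}(\Pi_jx)_e^2 .\tag{6}$$

Taking $c=0$ in (4) and using (6) shows that $v_j(x)\le2n^2v_{j+1}(x)$ for $1$-sparse $x$. Every inserted vector $u$ thus satisfies $v_j(u)\le(2n^2)^L\,4n^2B^2$, for all $j$ and at all times. In particular,
$$\log\big(1+Nv_j(u)\big)\le\Lambda:=8L\lambda .\tag{7}$$

**Step 2: the potential.** Let
$$\Psi=\langle\mathbf m,\bar f\rangle-\tfrac12\|\bar f\|^2+\sum_{j<L}\Big(\langle\mu_{j+1},\xi_j\rangle-\tfrac12q_j(\xi_j)\Big).$$
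Whenever $\zeta$ is added at level $j$, all lower residuals are zero. Expanding the squares, $\Psi$ changes by
$$\langle\mu_j,\zeta\rangle-\tfrac12\big(\|C_j\zeta\|^2+q_j(R_j\zeta)\big)\ \ge\ \langle\mu_j,\zeta\rangle-\tfrac12v_j(\zeta),$$
where the term $q_j$ is absent for $j=L$. By (3), flushing level $j$ therefore increases $\Psi$ by at least
$$\tfrac12\big(q_j(\xi_j)-v_{j+1}(\xi_j)\big)\ge\tfrac\varepsilon2v_{j+1}(\xi_j).$$

Rebuilding affects only levels whose residuals are zero, so it changes neither $\Psi$ nor $f$. Flushing does not change $f$. Adding $z$ changes $f$ by $\Pi_0z$. Hence $\sum_ef_eu_e=\sum_{\rm steps}z$.

For the analysis, flush all levels at the end, so that $\bar f=f$. With $r_e=m_e-\langle\theta,u_e\rangle$, we obtain
$$\sum_{\rm steps}\Big(\langle\mu-\theta,z\rangle-\tfrac12v(z)\Big)\le\sum_e\Big(f_er_e-\tfrac12f_e^2\Big)-\frac{G}{4L}.\tag{8}$$

**Step 3: the coefficients stay bounded.** No record is due just before a step, so every unfrozen record then has $|f_e|\le(2L+2)\kappa$. By (6), a step changes $f$ by a vector of norm at most $1$, and changes each frozen coordinate by at most $1/n$. At all times, therefore,
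$$|f_e|\le(2L+4)\kappa\le H\kappa .$$
It follows that
$$f_er_e-\tfrac14f_e^2\le\min(r_e^2,H\kappa|r_e|)\le H\kappa\rho(r_e).$$
For the initial records we use instead $\sum r_e^2=\|\theta\|^2/B^2\le1$.

The unused negative terms in (8) have total size at least $(3G+\|f\|^2)/H$. To prove (1), it remains to show that halting implies
$$3G+\|f\|^2\ge\kappa^2d.\tag{9}$$
This is immediate if the filter halts because of $G$. Steps 4 and 5 treat the other case.

**Step 4: each freeze is paid for.** Whenever the filter looks for due records, $\xi_0=0$ and every other $\xi_j$ is a sum of at most two pieces. Indeed, level $j-1$ is flushed without level $j$ only when the step counter or the event counter has order exactly $j-1$. Each counter does this at most once between two flushes of level $j$.

Suppose the flushes producing the two pieces increased $G$ by $g_1$ and $g_2$. By (5), the successive values of $v_{j+1}(\xi_j)$ are at most $g_1$ and $2(g_1+g_2)$. Summing over all levels and all values of the residuals examined so far,
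$$\sum v_{j+1}(\xi_j)\le3G.\tag{10}$$

By (6), one value of $\xi_j$ causes at most $v_{j+1}(\xi_j)/\kappa^2$ freezes under rule (a). A record frozen under (b) but not (a) has $|f_e|\ge2\kappa$ at that moment, hence $|f_e|\ge\kappa$ at the end. The total number $F$ of freezes therefore satisfies
$$\kappa^2F\le3G+\|f\|^2 .\tag{11}$$

**Step 5: $N$ events include at least $d$ freezes.** For a nonnegative quadratic form $w$ and a list $U$ of vectors, define
$$\Gamma(w;U)=\log\det\big(I+\mathrm{Gram}_w(U)\big),\qquad (w|U)(x)=\min_c\big\{w(x-Uc)+\|c\|^2\big\}.$$
The Schur complement formula gives
$$\Gamma(w;U\cup U')=\Gamma(w;U)+\Gamma(w|U;U').\tag{12}$$

Split the $N$ events into consecutive blocks of length $2^j$. The *starting form* of such a block is $v_j$ just before its first event. Let $T_j$ be the sum, over these blocks, of $\Gamma(\text{starting form};\text{inserted vectors})$.

Consider a block of length $2^{j+1}$ with starting form $w$. The form $v_{j+1}$ equals $w$ until the last event of the block. Let $U$ and $U'$ be the vectors inserted in its two halves, and let $k$ be the number of freezes in the first half. Put $w'=(1+2\varepsilon)w$.

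The first half starts with level $j$ empty, so its starting form is $q_j$. By (3), it contributes at most $\Gamma(w';U)$ to $T_j$.

The second half starts from the form (4), with $U_j=U$ and $|F_j|=k$. The difference $v_j-(q_j|U)$ is a nonnegative quadratic form. It vanishes whenever the unpenalized minimizer makes all $k$ penalty terms zero, which holds on a subspace of codimension at most $k$. Its rank is therefore at most $k$, and by (7) it raises $\Gamma(\cdot\,;U')$ by at most $k\Lambda$.

Moreover, (3) gives $q_j|U\le w'|U$ on the span of $U'$. The second half thus contributes at most $\Gamma(w'|U;U')+k\Lambda$.

Now apply (12) and the inequality $\Gamma(w';\cdot)\le(1+2\varepsilon)\Gamma(w;\cdot)$, and sum over blocks:
$$T_j\le(1+2\varepsilon)T_{j+1}+\Lambda F.\tag{13}$$
Each inserted vector has $v_0(u)=1$, so $T_0=(N-F)\log2$. Also $T_L\le d\Lambda$, because a Gram matrix of vectors in $\mathbb R^d$ has rank at most $d$. Since $(1+2\varepsilon)^L\le e$,
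$$(N-F)\log 2\le e\Lambda(d+LF),\qquad\text{so}\qquad N\le40L^2\lambda(d+F).$$
The choice of $N$ forces $F\ge d$. Together with (11), this proves (9), and hence (i).

**Proof of (ii).** By (5) and induction on $j$, the quantity $v_{j+1}(\xi_j)^{1/2}$ is at most the number of steps since level $j$ was last flushed. Thus $G\le Ln^2$. Also $\|f\|\le n$. Inequality (9) is therefore impossible when $\kappa^2>4Ln^2$. ∎

### B.2 Proof of Proposition 2(iii)

Let $b=2^{j^*}$ be the least power of two that is at least $d^{0.529}$. Each $R_j$ is kept in the factored form $I-U_jC_j$.

**Flushes.** Flushing levels $0,\dots,j$ and recomputing $\mu_{j+1},\dots,\mu_0$ costs $\tilde O(d2^j)$. Level $j$ is flushed once per $2^j$ steps and once per $2^j$ events. Testing rule (b) costs $\tilde O(d)$. The total is $\tilde O((t+N)d)$.

**Rebuilding.** Suppose the rows of $\Pi_{j+1}$ indexed by $F_j$ are available. Computing $Q_j$, $C_j$ and $Z_j$ then takes one positive definite inversion of order at most $2^j$, and a constant number of products with dimensions $\tilde O(2^j),\tilde O(2^j),\tilde O(d)$. By (M1), this costs $\tilde O(d2^{j(\omega-1)})$. Level $j$ is built at most $N/2^j$ times, so the total is $\tilde O(d^\omega)$.

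**Rows.** For $j\ge j^*$, store $\Pi_j$ explicitly. Compute it from
$$\Pi_j=\Pi_{j+1}-(\Pi_{j+1}U_j)C_j+C_j .$$
By (M2), this costs $\tilde O\big((2^j/b)\,db^2\big)$ per build, hence $\tilde O(d^2b)$ in total.

For $j<j^*$, a row of $\Pi_j$ is a stored row of $\Pi_{j^*}$ or of some $C_i$, multiplied by maps $R_{i'}$ with $i'<j^*$. It costs $\tilde O(db)$. Each frozen record needs at most one row per level, so the total is again $\tilde O(d^2b)$.

**Rule (a).** Draw once a Gaussian matrix $T$ with $\tilde O(b)$ rows and $d+N$ columns. Store $T\Pi_j$ for $j\ge j^*$. By (M2), this adds $\tilde O(db^2)$ per build.

Each new value of $\xi_j$ is examined once, and the list of coordinates of $\Pi_{j+1}\xi_j$ of size at least $\kappa$ is kept. Let $h=v_{j+1}(\xi_j)/\kappa^2$. If $h<1$, the list is empty by (6).

Otherwise, pass $\xi_j$ through the levels $i$ with $j<i<j^*$, at cost $\tilde O(db)$. This gives the coordinates on those levels exactly. The remaining coordinates form a vector $w=\Pi_i\zeta$, where $\Pi_i$ is stored, $\zeta$ is known, and $\|w\|^2\le h\kappa^2$.

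- If $h\ge b$, compute $w$ directly. This costs $\tilde O(d^2)\le\tilde O(hdb)$.
- If $h<b$, compute $T^\top(T\Pi_i)\zeta$ in time $\tilde O(db)$. By Lemma 7, it approximates each $w_e$ within $\|w\|/(4\sqrt b)\le\kappa/4$. At most $4h$ estimates have size $3\kappa/4$ or more. Compute those coordinates exactly, in time $O(d)$ each.

The vectors $w$ of the ideal execution are independent of $T$, so Lemma 7 applies to them. While its conclusion holds, the procedure returns the exact list. This justifies the coupling in Appendix A.

An examination costs $\tilde O(hdb)$. By (10) and the halting rule, the values $h$ sum to at most $3d$. The total is $\tilde O(d^2b)=\tilde O(d^{2.53})$. All stored matrices together have $\tilde O(d^2)$ entries. ∎

### B.3 Proof of Proposition 3

Inequality (2) follows from (8) and $fr-f^2/2\le r^2/2$.

Suppose that $N=2^L$ records were inserted. Then $N\le n$, and (13) with $F=0$ gives
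$$N\log2\le eT_L\le ed\log(1+4n^3B^2)\le5e\lambda d.$$
This contradicts $N\ge20\lambda d$. So there are fewer than $N<40\lambda d$ records. Only the flushes and rebuilds of B.2 are needed, which gives the cost. ∎

### B.4 Proof of Theorem 1

Work in the ideal execution and fix $\theta$. Let $J_t$ indicate that round $t$ supplies a record. Put
$$Y_t=\langle\mu-\theta,z\rangle-\tfrac12v(z)-H\kappa\,\rho\big(m-\langle\theta,u\rangle\big)J_t .$$
By (3), (5)–(7) and induction on $t$, these variables are bounded, so all expectations below exist. Let $\mathbb E_t$ denote expectation given the state before round $t$. We claim that
$$-\log\hat p_t(y_t)-\ell_t(\theta)\le\frac3n+\mathbb E_t\Big[Y_t+\frac{2\lambda}\gamma J_t\Big].\tag{14}$$

**Case $y_t\in S$.** Put $\delta_k=\langle\mu-\theta,\phi_k\rangle$ and
$$\bar\delta=\sum_{k\in S}p(k)\delta_k,\qquad D=\log\sum_{k\in S}p(k)e^{\bar\delta-\delta_k}.$$
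Restricting the comparator's softmax to $S$ can only lower its loss. Therefore
$$-\log p(y_t)-\ell_t(\theta)\le\bar\delta-\delta_{y_t}-D=\mathbb E_t\langle\mu-\theta,z\rangle-D.$$

Since $0\le c\le1/2$, we have $e^c\le1+2c$. Also $c(y_t)=\frac12\mathbb E_tv(z)$ and $2\sum_kp(k)c(k)=\mathbb E_tV$. Hence
$$-\log\hat p_t(y_t)\le\frac2n-\log p(y_t)-\tfrac12\mathbb E_tv(z)+\mathbb E_tV .$$
The sampling rule gives $\mathbb E_tV\le1/n+\mathbb E_tJ_t/\gamma$.

Finally, $V\rho(r/\sqrt V)\le\rho(r)$ for $0<V\le1$. By Lemma 8, the last term of $Y_t$ has expected size at most
$$H\kappa\gamma\,\mathbb E_t\rho(\delta_l-\delta_{l'})\le4H\kappa\gamma\,\mathbb E_t\rho(\delta_l-\bar\delta)\le16H\kappa\gamma D=D.$$
Combining these inequalities gives (14).

**Case $y_t\notin S$.** The choice of $k^*$ gives $\langle\mu,u\rangle\ge0$. Put $a=\langle\theta,u\rangle$. Since $v(x)>1/4$ and $\ell_t(\theta)\ge\langle\theta,x\rangle_+$, we have $a_+\le2\ell_t(\theta)$. Using $\rho(a)\le|a|$,
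$$\mathbb E_tY_t\ge-\frac a{16}-1-\frac{|a|}{16}\ge-\ell_t(\theta)-1.$$
The forecaster loses at most $\log(nK)\le2\lambda-1$, and $\mathbb E_tJ_t=\gamma$. This gives (14).

**Summation.** Consider the rounds handled by the filter with parameter $\kappa_i=2^i\kappa_0$. By Proposition 2(i), on these rounds,
$$\sum_t\Big(Y_t+\frac{2\lambda}\gamma J_t\Big)\le1+32\lambda HN\kappa_i-\frac{\kappa_i^2d}H\mathbf 1\{\text{it halts}\}.$$
The right side is at most $A\kappa_i$. If the filter halts, it is at most $-A\kappa_i$, because $\kappa_i\ge2AH/d$.

If the last filter has index $r$, the sum over all rounds is therefore at most
$$A\kappa_r-A\sum_{i<r}\kappa_i=A\kappa_0 .$$
Taking expectations in (14) gives $\mathbb ER_n(\theta)\le3+A\kappa_0$. The forecaster's losses lie in $[0,\lambda]$, so passing to the real execution adds at most $1$.

**Cost.** By Proposition 2(ii), only $O(\lambda)$ filters are started. Each $\phi_k$ has at most $d'$ nonzero entries, so all the values $\langle\mu,\phi_k\rangle$ and $Z\phi_k$ together cost $\tilde O(d)$ per round. The corrections $c(k)$ follow from the mean of $Z\phi_l$ and the mean of $\|Z\phi_l\|^2$ under $p$. Proposition 2(iii) completes the proof. ∎

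### B.5 Proof of Corollary 5

Repeat B.4 with $H\kappa\rho(r)$ replaced by $r^2/2$ in the definition of $Y_t$. Only the bounds on this term change.

If $y_t\in S$, its mean is at most $\gamma\operatorname{Var}_p(\delta)$. Lemma 4 of Jézéquel et al. (2021) states that, for comparator logits in $[-B,B]$ and arbitrary predicted logits,
$$D\ge\frac{\operatorname{Var}_p(\delta)}{\log K+2B+2}.$$
So the mean is again at most $D$.

If $y_t\notin S$, then $|a|\le4B$, and the mean is $\gamma a^2/2\le|a|/16$.

Thus (14) still holds. Proposition 3 then bounds the expected regret by $5+80\lambda^2d/\gamma$ and gives the cost. ∎

## C Technical lemmas

The first lemma is standard. Part (i) is the subspace embedding bound of Baraniuk et al. (2008, Lemma 5.1), with a union bound over subsets of $\mathcal X$. Part (ii) applies the same bound to the span of $w$ and a coordinate vector, and then uses polarization.

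**Lemma 7.** *Let $S$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries, and let $\eta,\delta\in(0,1/2)$. There is an absolute constant $C$ such that each of the following holds with probability at least $1-\delta$.*

*(i) For a fixed matrix $Z$, if $k\ge C\eta^{-2}\big(s\log(2|\mathcal X|/\eta)+\log(1/\delta)\big)$, then $\big|\|SZx\|^2-\|Zx\|^2\big|\le\eta\|Zx\|^2$ for all $s$-sparse $x$.*

*(ii) For a fixed $w\in\mathbb R^M$, if $k\ge C\eta^{-2}\log(M/(\eta\delta))$, then $\|S^\top Sw-w\|_\infty\le\eta\|w\|$.*

The second lemma replaces the quadratic lower bound of Jézéquel et al. (2021). It needs no bound on the logits.

**Lemma 8.** *For all reals $a,b$, we have $\rho(a+b)\le2\rho(a)+2\rho(b)$. For every centered random variable $X$ with finite support,*
$$\log\mathbb Ee^X\ge\tfrac14\mathbb E\rho(X).$$

*Proof.* The function $\sqrt\rho$ is concave and increasing on $[0,\infty)$ and vanishes at zero. It is therefore subadditive, which gives the first claim.

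Let $R=\mathbb E\rho(X)$. The ratio $(e^x-1-x)/x^2$ is increasing and equals $1/e$ at $x=-1$. So $e^x-1-x\ge\rho(x)/e$ on $[-1,1]$, and convexity extends this inequality to all $x$. Hence $\log\mathbb Ee^X\ge\log(1+R/e)$, which is at least $R/4$ when $R\le2$.

Now let $R>2$ and put $P=\mathbb EX_+=\mathbb EX_-\ge R/2>1$. Since $e^x\ge e^{x_+}-x_-$, Jensen's inequality gives
$$\mathbb Ee^X\ge e^P-P\ge e^{P/2}\ge e^{R/4}.\qquad∎$$
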